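\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\md}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\title{Mesh-Independent Convergence of Interacting Particle Langevin Dynamics for Nonlinear Statistical Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we analyse the preconditioned interacting particle Langevin algorithm (IPLA) for estimating the forcing in a statistical finite element model. The existing guarantee is restricted to linear equations and deteriorates under mesh refinement. We prove that after $k$ steps of size $\gamma$ with $N$ particles, the $L^2$ distance to the marginal maximum a posteriori estimator is of order $N^{-1/2}+B\gamma+e^{-c\gamma k}$, with constants free of the dimension. Here $B$ bounds the non-quadratic part of the log-likelihood and vanishes for linear equations. We assume no convexity. Instead, the marginal posterior must have a single, nondegenerate critical point, and we show that this condition is also necessary. Without it, we obtain a dimension-free bound on the gradient of the marginal objective. We give lower bounds for the terms in $N$ and $\gamma$, and verify our assumptions uniformly in the mesh for a one-dimensional nonlinear Poisson equation with small observation noise.
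\end{abstract}

\section{Introduction}
Recovering the input of a partial differential equation (PDE) from noisy measurements of its solution is a basic task in uncertainty quantification. The unknown is a function, so its dimension grows as the mesh is refined, and a useful guarantee for an algorithm should survive this refinement. We prove such a guarantee for particle-based forcing estimation.

The models we have in mind take the form
\begin{equation}\label{eq:pde}
\mathcal F(u)=f+\epsilon,\quad \epsilon\sim\mathcal{GP}(0,\mathsf k),\qquad y=\mathcal O(u)+r,\quad r\sim\cN(0,R),
\end{equation}
where $\mathcal F$ is a possibly nonlinear differential operator, $\mathcal O$ is an observation operator, and $f$ has a Gaussian process prior with kernel $\mathsf k_f$. After discretisation, the solution and the forcing become vectors $u,b\in\R^{n_u}$. The marginal maximum a posteriori (MMAP) estimator is
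\begin{equation}\label{eq:mmap}
b^\star=\arg\min_b J(b),\qquad J(b):=-\log\int p(y|u)\,p(u|b)\,p(b)\,\md u .
\end{equation}
We first review what is known about computing it.

\subsection{Statistical Finite Elements}
The statistical finite element method (statFEM) is due to Girolami et al.\ \cite{statfem}, and Langevin samplers for it were studied in \cite{statula}. Glyn-Davies, Duffin, Kazlauskaite, Girolami and Akyildiz \cite{src} proposed solving \eqref{eq:mmap} with the interacting particle Langevin algorithm (IPLA). For the linear Poisson equation, whose joint potential is $\mu$-strongly convex and $L$-smooth, their Theorem~1 states that for $\gamma\le2/(\mu+L)$,
\begin{equation}\label{eq:old}
\E[|b_k-b^\star|^2]^{1/2}\le\sqrt{\frac{2n_u}{N\mu}}+(1-\mu\gamma)^kW_2(\nu_0,\tilde\pi)+1.65\frac L\mu\sqrt{\frac{(N+1)n_u}{N}}\,\gamma^{1/2}.
\end{equation}
Here $\nu_0$ and $\tilde\pi$ are the initial and target laws of the rescaled particle system. Accuracy $\varepsilon$ is then reached with $O(n_u\varepsilon^{-2})$ particles and $\widetilde O(n_u\kappa^2\varepsilon^{-2})$ steps, where $\kappa=L/\mu$. They observe numerically that preconditioning keeps $\kappa$ bounded under refinement. They leave the non-log-concave models arising from nonlinear PDEs to future work.

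\subsection{Particle Methods for Marginal MLE and MAP}
IPLA \cite{ipla} is a variant of particle gradient descent \cite{pgd}. The finite-particle bounds in \cite{ipla,caprio} assume joint strong convexity and grow with the dimension. Caprio et al.\ \cite{caprio} relax convexity to a functional inequality for the continuous-time flow with infinitely many particles. Sharrock and Akyildiz \cite{conn} modify the algorithm so that particles are transported with the parameter. In the strongly convex case, Pedrotti and Whalley \cite{pw} prove a first-order bias bound for the unadjusted Langevin algorithm. Inserted in the proof of \eqref{eq:old}, it reduces the number of steps to $\widetilde O(\sqrt{n_u}\,\kappa\,\varepsilon^{-1})$.

The closest work without convexity concerns mean-field particle systems. Bauerschmidt, Bodineau and Dagallier \cite{bbd}, using \cite{cs}, show that a Polyak--\L{}ojasiewicz inequality for a coarse-grained free energy yields a log-Sobolev inequality uniform in $N$. Monmarch\'e \cite{mon1,mon2} obtains related criteria and defective log-Sobolev inequalities, and \cite{dgps} shows that a uniform inequality forces a unique critical point. These results concern continuous time and particles of fixed dimension. The idea of placing the hypothesis on the marginal objective comes from them.

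Dimension-free bounds for Langevin schemes targeting perturbations of a Gaussian appear in \cite{muz,huang,cpw}. They address a single chain. For IPLA, $N$ acts as an inverse temperature for a nonconvex objective, and the rate must be uniform in $N$ as well as in $n_u$.

\subsection{Our contribution}
\begin{itemize}
\item In Theorem~\ref{thm:main} we replace \eqref{eq:old} by a bound of order $N^{-1/2}+B\gamma+e^{-c\gamma k}$ that needs no convexity and does not involve $n_u$. Accuracy $\varepsilon$ requires $O(\varepsilon^{-2})$ particles and $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps, or $O(\log(1/\varepsilon))$ steps for linear PDEs. The theorem also gives a stationarity bound when $J$ has several critical points.
\item In Theorem~\ref{thm:converse} we show that, within our model class, such a bound holds if and only if $J$ has a single critical point and it is nondegenerate.
\item Propositions~\ref{prop:linear} and~\ref{prop:bias} show that the orders $N^{-1/2}$ and $B\gamma$ are attained.
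\item In Theorem~\ref{thm:poisson} we obtain mesh-independent guarantees for the nonlinear Poisson equation of \cite{src}.
\end{itemize}
Section~\ref{sec:background} describes the model and the algorithm. Section~\ref{sec:conv} states the general results, section~\ref{sec:poisson} treats the nonlinear Poisson equation, and section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Technical Background}\label{sec:background}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_W^2=x^\top Wx$ for $W\succeq0$.

\subsection{Statistical Finite Elements with Latent Forcing}
Given a basis $\{\phi_i\}_{i=1}^{n_u}$, statFEM turns \eqref{eq:pde} into
\[
F(u)=b+e,\qquad e\sim\cN(0,G),\qquad b\sim\cN(m,\Sigma),
\]
where $G_{ij}=\iint\phi_i(x)\mathsf k(x,x')\phi_j(x')\,\md x\,\md x'$ and $\Sigma$ is built from $\mathsf k_f$ in the same way. We assume that $G,\Sigma\succ0$ and that $F$ is a diffeomorphism. We take the total forcing $w=F(u)$ as the latent variable. This leaves $J$ unchanged and removes the Jacobian determinant from the prior. Write the negative log-likelihood, up to a constant, as
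\[
\ell(w)=\tfrac12w^\top Dw-g^\top w+V(w),\qquad D\succeq0 .
\]
Up to a constant, $J(b)=-\log\int e^{-\Psi(w,b)}\md w$, where
\[
\Psi(w,b)=\tfrac12|w-b|^2_{G^{-1}}+\ell(w)+\tfrac12|b-m|^2_{\Sigma^{-1}} .
\]
For a linear PDE, $F(u)=Au$, with observations $y=Hu+r$, we have $V=0$, $D=A^{-\top}H^\top R^{-1}HA^{-1}$ and $g=A^{-\top}H^\top R^{-1}y$.

\subsection{Preconditioned Interacting Particle Langevin Dynamics}
Set $P_b=(G^{-1}+\Sigma^{-1})^{-1}$ and $P_w=(G^{-1}+D)^{-1}$. The algorithm is
\begin{equation}\label{eq:ipla}
\begin{aligned}
b_{k+1}&=b_k-\frac\gamma N\sum_{n=1}^NP_b\nabla_b\Psi(w_k^n,b_k)+\sqrt{2\gamma/N}\,P_b^{1/2}\zeta^0_{k+1},\\
w^n_{k+1}&=w^n_k-\gamma P_w\nabla_w\Psi(w_k^n,b_k)+\sqrt{2\gamma}\,P_w^{1/2}\zeta^n_{k+1},\qquad n=1,\dots,N,
\end{aligned}
\end{equation}
where the $\zeta_k^n$ are i.i.d.\ standard Gaussian vectors, independent of the initial state. For a linear PDE, $(b_k,A^{-1}w^n_k)$ has the law of the preconditioned scheme in \cite[section~3.1]{src}. For a nonlinear PDE, each evaluation of $\nabla\ell$ takes one forward and one adjoint solve. In that case \eqref{eq:ipla} differs from the schemes in \cite[section~6]{src}, which replace $p(u|b)$ by a Gaussian approximation.

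Let $(w^\circ,b^\circ)$ minimise the quadratic function $\Psi-V$. We measure the initial state by
\[
R_0^2=\E\Big[|b_0-b^\circ|^2_{P_b^{-1}}+\frac1N\sum_{n=1}^N|w_0^n-w^\circ|^2_{P_w^{-1}}\Big].
\]

\section{Convergence analysis}\label{sec:conv}
\subsection{Dimension-free convergence to the MMAP estimator}
Errors are measured in a norm $|\cdot|_M$, where $M\succ0$ is arbitrary apart from the normalisation $\tr(MG)\le1$. The choice $M=I/\tr G$ gives the Euclidean norm. The natural choice is the inverse mass matrix divided by $\int\mathsf k(x,x)\,\md x$. Up to this mesh-independent factor, $|b|_M^2$ is then the squared $L^2$ norm of the finite element function with load vector $b$. The normalisation holds because projecting $\epsilon$ onto the finite element space does not increase its $L^2$ norm.

We use three assumptions.
\begin{itemize}
\item[(A1)] $\Sigma\preceq\tau G$.
\item[(A2)] $V\in C^3$, and $|\nabla^jV(w)[h_1,\dots,h_j]|\le B\,|h_1|_M\cdots|h_j|_M$ for $j=1,2,3$ and all $w,h_i$.
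\item[(A3)] There are $b^\star$ and $\alpha>0$ such that $|\nabla J(b)|_\Sigma\ge\alpha|b-b^\star|_{\Sigma^{-1}}$ for all $b$.
\end{itemize}
On a fixed mesh, (A1) always holds for some $\tau$. It holds on all meshes if $\tau\mathsf k-\mathsf k_f$ is a positive semidefinite kernel. For squared exponential kernels on $\R^d$ with variances $a,a_f$ and length-scales $l\le l_f$, comparing spectral densities gives $\tau=(a_f/a)(l_f/l)^d$. This covers the kernels specified for all three forcing problems in \cite{src}.

Under (A2), $J$ is coercive, so the point $b^\star$ in (A3) is the MMAP estimator. If $\ell$ is convex, then $J-\frac12|\cdot-m|^2_{\Sigma^{-1}}$ is convex by Pr\'ekopa's theorem, and (A3) holds with $\alpha=1$. Every linear model therefore has $B=0$ and $\alpha=1$.

\begin{lemma}\label{lem:gap}
Under (A1), the matrix $T=P_w^{1/2}G^{-1}P_b^{1/2}$ satisfies $\|T\|\le1-\lambda$, where $\lambda=1/(2+2\tau)$. The preconditioned Hessian of $\Psi-V$ has spectrum in $[\lambda,2]$.
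\end{lemma}
\begin{proof}
Since $P_w\preceq G$ and $P_b^{-1}\succeq(1+1/\tau)G^{-1}$, we have $T^\top T\preceq P_b^{1/2}G^{-1}P_b^{1/2}\preceq(1-2\lambda)I$. The preconditioned Hessian has identity diagonal blocks and off-diagonal blocks $-T$ and $-T^\top$.
\end{proof}
In the linear case the preconditioned condition number is thus at most $4(1+\tau)$ on every mesh, which proves the boundedness observed in \cite[Table~2]{src}.\footnote{The tabulated values, about $65$, agree with this bound if the prior amplitude $4$ is read as a standard deviation ($\tau=16$), though not if it is read as a variance.}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $N\ge1$ and $0<\gamma\le1/(4+6B)$.
\begin{itemize}
\item[(i)] For every $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E|P_b\nabla J(b_k)|_M^2\le C\Big(\frac1N+B^2\gamma^2+\frac{1+R_0^2}{\gamma K}\Big).
\]
\item[(ii)] If (A3) also holds, then for every $k\ge0$,
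\begin{equation}\label{eq:main}
\E[|b_k-b^\star|_M^2]^{1/2}\le C\Big(\frac1{\sqrt N}+B\gamma+(1+R_0)e^{-c\gamma k}\Big).
\end{equation}
\end{itemize}
The constants $C$ and $1/c$ are bounded by universal polynomials in $\tau$, $B$, $\Lambda:=e^{B^2+4B}$ and, in (ii), $1/\alpha$. They have no further dependence on the model, and in particular none on $n_u$, $D$ or $g$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}
The vector $-P_b\nabla J(b)$ in (i) is the increment of one exact expectation-maximisation step from $b$.

\begin{remark}
For $\varepsilon\le1/2$, take $N\asymp\varepsilon^{-2}$ and $\gamma\asymp(1+B/\varepsilon)^{-1}$. Then \eqref{eq:main} gives error $\varepsilon$ after
\[
k=O\big((1+B/\varepsilon)\log((1+R_0)/\varepsilon)\big)
\]
steps. The dimension does not re-enter through $R_0$ if all variables start at the prior mean $m$. In that case $R_0=0$ when $D=0$ and $g=0$. For a linear PDE, Lemma~\ref{lem:gap} gives $R_0^2\le2(1+\tau)|y-HA^{-1}m|^2_{R^{-1}}$. \hfill$\diamond$
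\end{remark}

\begin{remark}
The Euler scheme makes an error in the variance of every mode. Its relative entropy to the target therefore grows with $n_u$, even when $V=0$. We avoid this by following a second process, driven by the same noise and the same nonlinear force, whose Gaussian part is exact. The two processes differ by an explicit linear term. We then prove a defective log-Sobolev inequality in which a trace takes the place of the dimension.

The proof also uses the interpolation method of \cite{vw}, the conditioning argument of \cite{mou}, the time-averaged Fisher information of \cite{bal}, and the two-scale decomposition of \cite{govw,bbd}. \hfill$\diamond$
\end{remark}

\subsection{Sharpness of the assumption and of the rates}
Assumption (A3) is exactly what is needed for a bound of this form.

\begin{theorem}\label{thm:converse}
Fix a mesh and assume (A2). The following are equivalent.
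\begin{itemize}
\item[(a)] (A3) holds.
\item[(b)] $J$ has exactly one critical point, and $\nabla^2J$ is positive definite there.
\item[(c)] There are $b^\star$ and $C,c,\gamma_0>0$ such that \eqref{eq:main} holds for all $N$ and $k$, all $\gamma\le\gamma_0$, and all initial states with $R_0<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

When $V=0$, the means follow gradient descent, as noted for example in \cite{conn}. The next statement adds the elementary variance computation.

\begin{proposition}\label{prop:linear}
Let $V=0$ and run \eqref{eq:ipla} with any fixed $P_b,P_w\succ0$. Let $\mu$ and $L$ be the extreme eigenvalues of the preconditioned Hessian, let $\gamma\le2/(\mu+L)$, and put $\Sigma_y=(\nabla^2J)^{-1}$. For every $M\succeq0$,
\[
\E|b_k-b^\star|_M^2\le\|P_b^{1/2}MP_b^{1/2}\|(1-\mu\gamma)^{2k}R_0^2+\frac1N\Big(\tr(M\Sigma_y)+\frac{\gamma\tr(MP_b)}{2-\gamma L}\Big),
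\]
and $\lim_{k\to\infty}\E|b_k-b^\star|^2_M\ge\tr(M\Sigma_y)/N$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

The unpreconditioned scheme in \eqref{eq:old} corresponds to $P_b=I$ and $P_w=AA^\top$. With $M=I$, the upper bound is then at most $(1-\mu\gamma)^{2k}R_0^2+2n_u/(N\mu)$. For a deterministic start $R_0\le W_2(\nu_0,\tilde\pi)$, so the last term of \eqref{eq:old} can be deleted. When $V\ne0$, a step-size term is unavoidable.

\begin{proposition}\label{prop:bias}
Let $n_u=1$, $G=\Sigma=M=1$, $m=g=D=0$ and $V(w)=B\sin w$ with $0<B\le1/4$. Then (A1)--(A3) hold with $\tau=1$ and $\alpha=1/2$. There is an absolute constant $c_0>0$ such that, if $\gamma\le1/6$ and $\max(B,1/N)\le c_0\gamma$, the algorithm started at zero satisfies
\[
\liminf_{k\to\infty}|\E b_k-b^\star|\ge B\gamma/10 .
\]
Hence $B\gamma$ cannot be replaced by $B\cdot o(\gamma)$ in Theorem~\ref{thm:main}(ii).
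\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

\section{Forcing Estimation for the Nonlinear Poisson PDE}\label{sec:poisson}
We now consider the nonlinear equation of \cite[section~6.3]{src},
\begin{equation}\label{eq:nlp}
-((1+u^2)u')'=f+\epsilon\ \text{ on }(0,1),\qquad u(0)=0,\quad u(1)=1 .
\end{equation}
The data are values of $u$ at distinct points $t_1,\dots,t_{n_y}\in(0,1)$, with noise covariance $R=\sigma^2I$. The prior mean is zero, and the kernels are squared exponential with $l\le l_f$. We use piecewise linear elements with exact integration, on any mesh whose nodes include the $t_j$. We take $D=0$, $g=0$ and $V=\ell$, let $M$ give the normalised $L^2$ norm, and start at zero, so that $R_0=0$.

\begin{theorem}\label{thm:poisson}
Fix the kernels, the observation points and any data $y$.
\begin{itemize}
\item[(i)] For every $\sigma>0$, (A1) and (A2) hold with constants independent of the mesh.
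\item[(ii)] If (A3) holds on one such mesh, it holds on all of them with a common $\alpha$.
\item[(iii)] There is $\sigma_0>0$, independent of the mesh, such that for $\sigma\le\sigma_0$ assumption (A3) holds and $\Psi$ is not convex.
\end{itemize}
In particular, for each $\sigma\le\sigma_0$ there are $C,c,\gamma_0>0$ such that, on every such mesh,
\[
\E[|b_k-b^\star|_M^2]^{1/2}\le C(N^{-1/2}+\gamma+e^{-c\gamma k})\qquad\text{for all }N,\ k\text{ and }\gamma\le\gamma_0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:poisson}.\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that the numbers of particles and iterations needed by preconditioned IPLA for forcing estimation need not grow with the mesh. Joint convexity can be replaced by a necessary and sufficient condition on the marginal posterior.

Three limitations remain. The constants grow exponentially in $B^2$, so in Theorem~\ref{thm:poisson} they are large when $\sigma$ is small. Assumption (A2) requires global derivative bounds, which we have verified for a nonlinear PDE only in one space dimension. Finally, the analysis does not cover diffusivity estimation, where the parameter does not enter the potential quadratically.

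\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In this appendix, $C$ and $c$ denote constants of the kind described in the theorem, and may change from line to line. We use three published facts.
\begin{itemize}
\item[(F1)] For a Gaussian law $\omega=\cN(0,\Pi^{-1})$ and any law $\nu$, the Talagrand and log-Sobolev inequalities read
\[
\tfrac12\min_{v\sim\nu,\ \xi\sim\omega}\E|v-\xi|^2_\Pi\le\KL(\nu|\omega)\le\tfrac12\E_\nu|\nabla\log(\nu/\omega)|^2_{\Pi^{-1}},
\]
where the minimum is over couplings. Also, $\log\E_\omega e^{h}\le\E_\omega h+\frac12\|\Pi^{-1}\|\mathrm{Lip}(h)^2$. See \cite{bgl}.
\item[(F2)] If $U$ is $B$-Lipschitz, a law proportional to $e^{-|x-x_0|^2/2-U(x)}$ is the image of the standard Gaussian under a $\sqrt\Lambda$-Lipschitz map \cite[Theorem~1.4]{bp}. The same then holds for any product $\omega$ of such laws. By (F1) and \cite{ov},
\[
W_2^2(\nu,\omega)/(2\Lambda)\le\KL(\nu|\omega)\le(\Lambda/2)\,\E_\nu|\nabla\log(\nu/\omega)|^2 .
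\]
\item[(F3)] If $J$ has a Lipschitz gradient and a unique minimiser $v^\star$, and $|\nabla J|^2\ge2\mu'(J-J(v^\star))$, then $J(v)-J(v^\star)\ge\frac{\mu'}2|v-v^\star|^2$ \cite[Theorem~2 and its proof]{kns}.
\end{itemize}

\subsection{Whitened variables}\label{app:white}
Put $v=P_b^{-1/2}(b-b^\circ)$ and $x=P_w^{-1/2}(w-w^\circ)$. Up to a constant,
\[
\Psi=\tfrac12|v|^2+\tfrac12|x|^2-\langle x,Tv\rangle+U(x),\qquad U(x)=V(w^\circ+P_w^{1/2}x)-V(w^\circ).
\]
Define
\[
S=P_w^{1/2}MP_w^{1/2},\qquad S_b=P_b^{1/2}MP_b^{1/2},\qquad W=T^\top ST .
\]
Since $P_w,P_b\preceq G$, these matrices have trace at most $1$, and hence norm at most $1$. The function $U$ satisfies (A2) with $S$ in place of $M$, and $U(0)=0$.

Let $\pi_v(\md x)\propto e^{-|x-Tv|^2/2-U(x)}\md x$. Viewing $J$ as a function of $v$ and dropping a constant, we have
\[
J(v)=\tfrac12|v|^2_{Q_0}+\chi(v),\qquad Q_0=I-T^\top T,\qquad\chi(v)=-\log\E_{\xi\sim\cN(0,I)}e^{-U(Tv+\xi)},
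\]
with $\lambda I\preceq Q_0\preceq I$. Differentiation gives $\nabla J(v)=v-T^\top\E_{\pi_v}x$, as well as
\[
\nabla\chi=T^\top\E_{\pi_v}\nabla U,\qquad\nabla^2\chi=T^\top\big(\E_{\pi_v}\nabla^2U-\Cov_{\pi_v}\nabla U\big)T .
\]
With $B_1=B+B^2$, it follows that
\begin{equation}\label{eq:chi}
|\nabla\chi|\le B,\qquad|\langle h,\nabla^2\chi\,h'\rangle|\le B_1|h|_W|h'|_W,\qquad\|\nabla^2J\|\le1+B_1 .
\end{equation}
By (F1), $\chi(0)\ge-B-B^2/2$. Thus $J$ is coercive and $J\ge-C$.

Collect the variables as $X=(\sqrt Nv,x^1,\dots,x^N)$ and let $\bar x=N^{-1}\sum_nx^n$. Define $\Phi(X)=\sum_nU(x^n)$, and let $Q$ be the symmetric matrix with $\langle X,QX\rangle=|X|^2-2N\langle\bar x,Tv\rangle$. By Lemma~\ref{lem:gap}, $\lambda I\preceq Q\preceq2I$. The algorithm becomes
\begin{equation}\label{eq:X}
X_{k+1}=(I-\gamma Q)X_k-\gamma\nabla\Phi(X_k)+\sqrt{2\gamma}\,\zeta_{k+1},\qquad\E|X_0|^2=NR_0^2 .
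\end{equation}
With $\mathbf S=\mathrm{diag}(0,S,\dots,S)$, we have
\begin{equation}\label{eq:Phi}
|\nabla\Phi|\le B\sqrt N,\qquad|\nabla^2\Phi\,Z|\le B|Z|_{\mathbf S},\qquad\tr\mathbf S\le N,\qquad\|\mathbf S\|\le1 .
\end{equation}
Let $\Gamma=\cN(0,Q^{-1})$ and $\pi\propto e^{-\Phi}\Gamma$. For a law $\rho$, put
\[
\cH(\rho)=\frac1N\big(\KL(\rho|\Gamma)+\E_\rho\Phi\big),\qquad\cI(\rho)=\frac1N\E_\rho|\nabla\log(\rho/\pi)|^2 .
\]
Then $N\cH(\rho)=\KL(\rho|\pi)-\log\E_\Gamma e^{-\Phi}$. Since $|U(x)|\le B|x|_S$, we have $|\E_\Gamma\Phi|\le NB\lambda^{-1/2}$. Together with (F1), this gives
\begin{equation}\label{eq:Hbounds}
\cH(\Gamma)\le C,\qquad\cH(\rho)\ge-C\ \text{ for all }\rho .
\end{equation}

\subsection{An auxiliary process with exact Gaussian part}
Let $\cM=-(\gamma Q)^{-1}\log(I-\gamma Q)$. As $\gamma Q\preceq I/2$, we have $I\preceq\cM\preceq2I$. Take $Y_0\sim\Gamma$ and a Brownian motion $\mathbf B$, independent of each other and of $X_0$. For $t=k\gamma+s$ with $0\le s\le\gamma$, let
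\[
\md Y_t=-\cM\big(QY_t+\nabla\Phi(X_k)\big)\md t+(2\cM)^{1/2}\md\mathbf B_t .
\]
Note that the force is evaluated at $X_k$. With $A_s=(I-\gamma Q)^{s/\gamma}$, the solution is
\begin{equation}\label{eq:Y}
Y_t=\bar Y_t+Z_{k,s},\qquad\bar Y_t=A_sY_{k\gamma}-Q^{-1}(I-A_s)\nabla\Phi(X_k).
\end{equation}
Here $Z_{k,s}\sim\cN(0,\Theta_s)$, with $\Theta_s=Q^{-1}(I-A_s^2)$, depends only on the Brownian increments over $[k\gamma,t]$. We have
\[
0\preceq I-A_s\preceq\gamma Q,\qquad\Theta_s\preceq\Theta_\gamma=2\gamma(I-\gamma Q/2).
\]
The vectors $\zeta_{k+1}:=\Theta_\gamma^{-1/2}Z_{k,\gamma}$ are i.i.d.\ standard Gaussian, and we use them to drive \eqref{eq:X}. Write $\rho_t$ for the law of $Y_t$ and $\sqrt N\tilde v_t$ for the first block of $Y_t$. Put $q_k=(1-\gamma\lambda)^k$.

\begin{lemma}\label{lem:dyn}
For $t\in[k\gamma,(k+1)\gamma]$ and any $W'\succeq0$ with $\tr W'\le1$,
\begin{equation}\label{eq:close}
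\E|\tilde v_t-v_k|^2_{W'}\le C(N^{-1}+B^2\gamma^2+q_k^2R_0^2).
\end{equation}
Moreover, for almost every $t$,
\begin{equation}\label{eq:diss}
\frac{\md}{\md t}\cH(\rho_t)\le-\frac14\cI(\rho_t)+CB^2\big(\gamma^2+(1+R_0^2)e^{-2\lambda t}\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: moment bounds.} Say that a random vector has \emph{size} $(a,a')$ if it equals $Z'+Z''$ with $\E Z'Z'^\top\preceq a^2I$ and $\E|Z''|^2\le a'^2N$. By Minkowski's inequality, sizes add under sums, whatever the dependence between the terms. Multiplying by a matrix multiplies the size by its norm. If $Z$ has size $(a,a')$ and $\mathbf W\succeq0$, then
\begin{equation}\label{eq:size}
\E|Z|^2_{\mathbf W}\le2a^2\tr\mathbf W+2a'^2N\|\mathbf W\| .
\end{equation}

By \eqref{eq:Y} and \eqref{eq:Phi}, $Y_t$ is a stationary Ornstein--Uhlenbeck process with law $\Gamma$ plus a vector of norm at most $\gamma B\sqrt N(1+\sum_{j\ge0}q_j)\le2B\sqrt N/\lambda$. So $Y_t$ has size $(C,CB)$.

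In the difference $\Xi_k=Y_{k\gamma}-X_k$, the nonlinear force cancels:
\[
\Xi_{k+1}=(I-\gamma Q)\Xi_k+\sqrt{2\gamma}\,\big[(I-\gamma Q/2)^{1/2}-I\big]\zeta_{k+1}.
\]
Thus $\Xi_k$ is $(I-\gamma Q)^k(Y_0-X_0)$ plus a centred Gaussian vector whose covariance is a function of $Q$. On an eigenvector of $Q$ with eigenvalue $\theta\le2$, this covariance is at most
\[
\frac{2\gamma(\gamma\theta/2)^2}{1-(1-\gamma\theta)^2}=\frac{\gamma^2\theta}{2(2-\gamma\theta)}\le\gamma^2 .
\]
So $\Xi_k$ has size $(\gamma+Cq_k,\,q_kR_0)$. It follows that
\begin{equation}\label{eq:Ybar}
\bar Y_t-X_k=\Xi_k-(I-A_s)Y_{k\gamma}-Q^{-1}(I-A_s)\nabla\Phi(X_k)
\end{equation}
has size $(C\gamma+Cq_k,\ CB\gamma+q_kR_0)$. Adding $Z_{k,s}$ shows that $Y_t-X_k$ has size $(C,\,CB\gamma+q_kR_0)$. Applying \eqref{eq:size} with $\mathbf W=\mathrm{diag}(W',0,\dots,0)$ and dividing by $N$ proves \eqref{eq:close}.

\emph{Step 2: entropy dissipation.} Define the following functions of $Y_t$:
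\[
p_t=\nabla\log(\rho_t/\pi)(Y_t),\qquad e_t=\nabla\Phi(Y_t)-\E[\nabla\Phi(X_k)\,|\,Y_t].
\]
By It\^o's formula, $\partial_t\rho_t=\nabla\cdot(\rho_t\cM(p_t-e_t))$. This is the Fokker--Planck equation of an Ornstein--Uhlenbeck process with an additional bounded drift, started from $\Gamma$. The standard energy estimate places $\rho_t/\Gamma$ in $C_tL^2(\Gamma)\cap L^2_tH^1(\Gamma)$ on bounded time intervals. The entropy is therefore absolutely continuous, and
\begin{equation}\label{eq:ent}
N\frac{\md}{\md t}\cH(\rho_t)=-\E\langle p_t,\cM(p_t-e_t)\rangle\le-\tfrac12\E|p_t|^2+\E|e_t|^2 .
\end{equation}

\emph{Step 3: the drift error.} A Taylor expansion around $Y_t$ gives
\[
\nabla\Phi(Y_t)-\nabla\Phi(X_k)=\nabla^2\Phi(Y_t)Z_{k,s}+\delta_t+\big(\nabla\Phi(\bar Y_t)-\nabla\Phi(X_k)\big).
\]
The first block of $\delta_t$ is zero, and the block of particle $n$ has norm at most $\frac B2|Z^n_{k,s}|_S^2$. Since $\E|Z^n_{k,s}|_S^4\le3(2\gamma)^2$, we get $\E|\delta_t|^2\le3NB^2\gamma^2$. By \eqref{eq:Phi}, \eqref{eq:size} and \eqref{eq:Ybar}, the last bracket has second moment at most $CNB^2(\gamma^2+q_k^2(1+R_0^2))$.

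For the first term, $Z_{k,s}$ is Gaussian and independent of $\bar Y_t$. Differentiating the convolution $\rho_t$ gives
\[
\E[Z_{k,s}|Y_t]=-\Theta_s\nabla\log\rho_t(Y_t)=-\Theta_sp_t+\Theta_s\big(QY_t+\nabla\Phi(Y_t)\big).
\]
Here $|\Theta_sp_t|\le2\gamma|p_t|$, and the second summand has size $(C\gamma,C\gamma)$. Conditioning the expansion on $Y_t$, and using Jensen's inequality with \eqref{eq:Phi} and \eqref{eq:size}, we obtain
\[
\E|e_t|^2\le8B^2\gamma^2\,\E|p_t|^2+CNB^2\big(\gamma^2+q_k^2(1+R_0^2)\big).
\]
Since $8B^2\gamma^2\le1/4$ and $q_k\le2e^{-\lambda t}$, inserting this in \eqref{eq:ent} proves \eqref{eq:diss}.
\end{proof}

\subsection{A dimension-free defective log-Sobolev inequality}
\begin{lemma}\label{lem:static}
Let $(\sqrt Nv,x^1,\dots,x^N)$ have a law $\rho$ with smooth positive density, finite second moment and $\cI(\rho)<\infty$. Then
\begin{equation}\label{eq:grad}
\E|\nabla J(v)|^2_{S_b}\le C\big(\cI(\rho)+N^{-1}\big).
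\end{equation}
If (A3) holds and $v^\star$ corresponds to $b^\star$, then
\begin{equation}\label{eq:dlsi}
c\,\E|v-v^\star|^2_{S_b}-CN^{-1}\le\cH(\rho)-J(v^\star)\le C\big(\cI(\rho)+N^{-1}\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $\cI=\cI(\rho)$. Let $\nu$ be the law of $v$, and let $\rho^v$ be the conditional law of the particles given $v$.

\emph{Step 1: reduction to the marginal.} Under $\Gamma$, the vector $v$ has law $\Gamma_0=\cN(0,(NQ_0)^{-1})$, and the particles are conditionally i.i.d.\ $\cN(Tv,I)$. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
\cH(\rho)=\frac1N\KL(\nu|\Gamma_0)+\E\chi(v)+\frac1N\E\KL(\rho^v|\pi_v^{\otimes N}).
\end{equation}
The particle blocks of $\nabla\log(\rho/\pi)$ form $\nabla\log(\rho^v/\pi_v^{\otimes N})$, and $\bar x$ is an $N^{-1/2}$-Lipschitz function of the particles. So (F2) yields
\begin{equation}\label{eq:cond}
\frac1N\E\KL(\rho^v|\pi_v^{\otimes N})\le\frac\Lambda2\cI,\qquad\E\big|\E[\bar x|v]-\E_{\pi_v}x\big|^2\le\Lambda^2\cI .
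\end{equation}
Put $\eta=N^{-1}\nabla\log\nu(v)$ and $r=\eta+\nabla J(v)$. The first block of $N^{-1/2}\nabla\log(\rho/\pi)$ equals $N^{-1}\nabla_v\log\rho+v-T^\top\bar x$. Its conditional expectation given $v$ is $\eta+v-T^\top\E[\bar x|v]$. Jensen's inequality and \eqref{eq:cond} therefore give
\begin{equation}\label{eq:r}
\E|r|^2\le2(1+\Lambda^2)\cI .
\end{equation}

\emph{Step 2: weighted integration by parts.} For $W'\succeq0$ we have $\E\langle\eta,W'\nabla J(v)\rangle=-N^{-1}\E\tr(W'\nabla^2J(v))$. Expanding $|r|^2_{W'}$, and using \eqref{eq:chi} and \eqref{eq:r}, gives
\begin{equation}\label{eq:stein}
\E|\eta|^2_{W'}+\E|\nabla J(v)|^2_{W'}=\E|r|^2_{W'}+\frac2N\E\tr(W'\nabla^2J(v))\le C\tr(W')(\cI+N^{-1}).
\end{equation}
Taking $W'=S_b$ proves \eqref{eq:grad}.

\emph{Step 3: consequences of (A3).} By (A1), $\Sigma\preceq(1+\tau)P_b$. So (A3) gives $|\nabla J(v)|\ge\frac\alpha{1+\tau}|v-v^\star|$ in whitened variables. By \eqref{eq:chi}, $J(v)-J(v^\star)\le\frac{1+B_1}2|v-v^\star|^2$. Combining these and applying (F3), we have for every $z\in\R^{n_u}$
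\begin{equation}\label{eq:pl}
c|z-v^\star|^2\le J(z)-J(v^\star)\le C|\nabla J(z)|^2 .
\end{equation}

\emph{Step 4: the upper bound.} Let $z=v+Q_0^{-1}\eta$, so that $\nabla\log(\nu/\Gamma_0)=NQ_0z$. By (F1),
\[
N^{-1}\KL(\nu|\Gamma_0)\le\tfrac12\E|z|^2_{Q_0}.
\]
Taking $W'=Q_0^{-1}WQ_0^{-1}$ in \eqref{eq:stein} gives $\E|z-v|_W^2\le C(\cI+N^{-1})$. By \eqref{eq:chi},
\[
\chi(v)\le\chi(z)-\langle\nabla\chi(v),Q_0^{-1}\eta\rangle+\tfrac{B_1}2|z-v|_W^2 .
\]
After integration by parts, the middle term has expectation $N^{-1}\E\tr(Q_0^{-1}\nabla^2\chi(v))\le B_1/(\lambda N)$. Inserting these bounds and \eqref{eq:cond} in \eqref{eq:chain}, we get
\[
\cH(\rho)\le\E J(z)+C(\cI+N^{-1}).
\]
Finally, $\nabla J(z)=r+\nabla\chi(z)-\nabla\chi(v)$, so $|\nabla J(z)|\le|r|+B_1|z-v|_W$. The upper bound in \eqref{eq:dlsi} now follows from \eqref{eq:pl} and \eqref{eq:r}.

\emph{Step 5: the lower bound.} By (F1), we can couple $v$ with $\xi\sim\Gamma_0$ so that $z'=v-\xi$ satisfies $\frac12\E|z'|^2_{Q_0}\le N^{-1}\KL(\nu|\Gamma_0)$. Both $\E|\xi|_W^2$ and $\E|\xi|^2_{S_b}$ are at most $1/(\lambda N)$. Since $\E\xi=0$, the bounds \eqref{eq:chi} give
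\begin{align*}
\E\chi(v)&\ge\E\chi(z')+\E\langle\nabla\chi(z')-\nabla\chi(v^\star),\xi\rangle-\tfrac{B_1}2\E|\xi|_W^2\\
&\ge\E\chi(z')-B_1\E\big[|z'-v^\star|\,|\xi|_W\big]-C/N .
\end{align*}
Drop the last term of \eqref{eq:chain}, which is nonnegative. Then \eqref{eq:pl} and Young's inequality give
\[
\cH(\rho)-J(v^\star)\ge c\,\E|z'-v^\star|^2-C/N .
\]
To finish, use $|v-v^\star|^2_{S_b}\le2|z'-v^\star|^2+2|\xi|^2_{S_b}$.
\end{proof}

\subsection{Conclusion of the proof}
For almost every $t$, the law $\rho_t$ is a Gaussian convolution with finite second moment, so Lemma~\ref{lem:static} applies to it.

(i) Integrating \eqref{eq:diss} and using \eqref{eq:Hbounds} gives
\[
\int_0^{K\gamma}\cI(\rho_t)\,\md t\le C(1+R_0^2)+CB^2\gamma^2\cdot K\gamma .
\]
For $t\in[k\gamma,(k+1)\gamma]$, \eqref{eq:chi} gives
\[
|\nabla J(v_k)-\nabla J(\tilde v_t)|_{S_b}\le|v_k-\tilde v_t|_{Q_0S_bQ_0}+B_1|v_k-\tilde v_t|_W .
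\]
By \eqref{eq:close} and \eqref{eq:grad}, it follows that
\[
\E|\nabla J(v_k)|^2_{S_b}\le C\big(\cI(\rho_t)+N^{-1}+B^2\gamma^2+q_k^2R_0^2\big).
\]
In the original variables, the left side is $\E|P_b\nabla J(b_k)|^2_M$. Averaging over $t\in[0,K\gamma]$ and using $\gamma\sum_kq_k^2\le1/\lambda$ proves (i).

(ii) Let $\Delta_t=\cH(\rho_t)-J(v^\star)$. Then $\Delta_0\le C$, by \eqref{eq:Hbounds} and $J\ge-C$. Combining \eqref{eq:diss} with the upper bound in \eqref{eq:dlsi} gives
\[
\Delta_t'\le-c\Delta_t+C\big(N^{-1}+B^2\gamma^2+(1+R_0^2)e^{-2\lambda t}\big).
\]
Enlarging the constant in \eqref{eq:dlsi} if necessary, we may assume $c\le\lambda$. Gr\"onwall's inequality yields
\[
\Delta_t\le C\big(N^{-1}+B^2\gamma^2+(1+R_0^2)e^{-ct}\big).
\]
By the lower bound in \eqref{eq:dlsi}, the same estimate holds for $\E|\tilde v_t-v^\star|^2_{S_b}$, for almost every $t$ and hence, by continuity, for every $t$. Take $t=k\gamma$ and apply \eqref{eq:close} with $W'=S_b$. Since $|v_k-v^\star|_{S_b}=|b_k-b^\star|_M$, this proves \eqref{eq:main}. \qed

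\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
We use the notation of Appendix~\ref{app:white}. The mesh is fixed, so (A1) holds and all norms on $\R^{n_u}$ are equivalent. Theorem~\ref{thm:main} shows that (a) implies (c).

\emph{(b) implies (a).} The ratio $|\nabla J(v)|/|v-v^\star|$ is continuous and positive for $v\ne v^\star$. Its lower limit at $v^\star$ is positive by nondegeneracy. Its lower limit at infinity is positive because $\nabla J(v)-Q_0v$ is bounded. Hence its infimum is positive.

\emph{(c) implies (b).} Let $\gamma\to0$ with $k\gamma=t$ and $N$ fixed. The scheme \eqref{eq:X} converges in mean square to the solution of
\begin{equation}\label{eq:sde}
\md X_t=-(QX_t+\nabla\Phi(X_t))\,\md t+\sqrt2\,\md\mathbf B_t,
\end{equation}
whose drift is $(2+B)$-Lipschitz. So (c) gives
\begin{equation}\label{eq:ct}
\E[|v_t-v^\star|^2]^{1/2}\le C\big(N^{-1/2}+(1+R_0)e^{-ct}\big).
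\end{equation}

Let $\hat v$ be any critical point of $J$. One exists because $J$ is coercive. Let $\hat x^n_t$ be independent stationary Langevin diffusions for $\pi_{\hat v}$, driven by the particle blocks of $\mathbf B$. Put $\hat X_t=(\sqrt N\hat v,\hat x^1_t,\dots,\hat x^N_t)$ and $X_0=\hat X_0$. Then $R_0$ does not depend on $N$. The process $\hat X$ satisfies the integral form of \eqref{eq:sde} except in the first block, where the defect is
\[
\int_0^t\frac1{\sqrt N}\sum_{n=1}^N(\hat v-T^\top\hat x^n_s)\,\md s-\sqrt2\,\mathbf B^0_t .
\]
The summands are i.i.d.\ with mean $\nabla J(\hat v)=0$. The second moment of the defect is therefore bounded uniformly in $N$ on bounded time intervals. Gr\"onwall's inequality gives $N\E|v_t-\hat v|^2\le\E|X_t-\hat X_t|^2\le C_t$. Letting $N\to\infty$ and then $t\to\infty$ in \eqref{eq:ct} shows that $\hat v=v^\star$.

Next, start \eqref{eq:sde} from its invariant law $\pi$, under which $v$ has law $\nu_N\propto e^{-NJ}$. Letting $t\to\infty$ in \eqref{eq:ct} gives $\E_{\nu_N}|v-v^\star|^2\le C^2/N$. For a unit vector $h$, integration by parts under $\nu_N$ gives
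\[
N\,\E[\langle h,v-v^\star\rangle\,\partial_hJ]=1,\qquad N\,\E(\partial_hJ)^2=\E\,\partial_h^2J .
\]
By the Cauchy--Schwarz inequality, $1\le C^2\,\E_{\nu_N}\partial_h^2J$. Since $\nu_N\to\delta_{v^\star}$ and $\nabla^2J$ is bounded and continuous, $\partial_h^2J(v^\star)\ge C^{-2}$. \qed

\section{Proofs of Propositions~\ref{prop:linear} and~\ref{prop:bias}}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The potential is quadratic, so $b^\star=b^\circ$. Whiten with the given preconditioners, and let $\bar Q$ be the preconditioned Hessian. The pair $z_k=(v_k,\bar x_k)$ satisfies
\[
z_{k+1}=(I-\gamma\bar Q)z_k+\sqrt{2\gamma/N}\,\zeta'_{k+1},\qquad\E|z_0|^2\le R_0^2,
\]
with i.i.d.\ standard Gaussian $\zeta'_k$. Thus $z_k$ is $(I-\gamma\bar Q)^kz_0$ plus an independent centred Gaussian vector. The covariance of the latter increases with $k$ to
\[
N^{-1}\big[\bar Q(I-\gamma\bar Q/2)\big]^{-1}=N^{-1}\big[\bar Q^{-1}+\gamma(2I-\gamma\bar Q)^{-1}\big].
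\]
The $v$-block of $\bar Q^{-1}$ is $P_b^{-1/2}\Sigma_yP_b^{-1/2}$. Moreover, $0\preceq(2I-\gamma\bar Q)^{-1}\preceq(2-\gamma L)^{-1}I$ and $\|I-\gamma\bar Q\|\le1-\mu\gamma$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
All implied constants are absolute. With $\xi\sim\cN(0,1)$, we have $J(b)=b^2/2-\log\E e^{-B\sin(b+\xi)}$. Thus $J''\ge1-B-B^2\ge1/2$, which gives (A3). The equation $J'(b^\star)=0$ gives $|b^\star|\le B$, and then
\[
b^\star=-B\,\E\cos\xi+O(B^2)=-Be^{-1/2}+O(B^2).
\]
Let $\hat X_k$ be the chain with $B=0$ and the same noise. By \eqref{eq:X}, $|X_k-\hat X_k|\le4B\sqrt N$. Each particle of $\hat X_k$ is a centred Gaussian. Its deviation from the particle average is an autoregression with coefficient $1-\gamma$ and innovation variance $2\gamma(1-1/N)$. The average is independent of this deviation and has variance $O(1/N)$. Hence, for all large $k$,
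\[
a_k:=\frac1N\sum_{n=1}^N\E\cos w_k^n=e^{-1/(2-\gamma)}+O(B+N^{-1}).
\]
The means $(\E v_k,\E\bar x_k)$ follow a linear recursion with contraction factor at most $1-\gamma/4$ and forcing $(0,-\gamma Ba_k)$. For constant $a_k=a$, its fixed point solves $2b=\bar w$ and $\bar w-b=-Ba$, so $b=-Ba$. Therefore, for all large $k$,
\[
\E b_k-b^\star=B\big(e^{-1/2}-e^{-1/(2-\gamma)}\big)+O(B^2+B/N).
\]
The bracket is at least $\gamma/8$. Taking $c_0$ small proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:poisson}}\label{app:poisson}
\emph{Reduction to $n_y$ dimensions.} We use the Kirchhoff transform $\psi(u)=u+u^3/3$. For the finite element function $u_h$, we have $F(u)_i=\int_0^1(\psi(u_h))'\phi_i'\,\md x$. Since $\phi_i'$ is constant on each element, $\psi(u_h)$ may be replaced by its nodal interpolant. Thus $F$ is the componentwise map $\psi$ followed by an invertible affine map, and so it is a diffeomorphism.

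The Green's function $g_j(x)=\min(x,t_j)-xt_j$ lies in the finite element space. Testing $F(u)=w$ against it gives
\[
\psi(u_h(t_j))=\tfrac43t_j+(\mathsf Kw)_j,\qquad\mathsf K_{ji}=g_j(x_i),
\]
where the $x_i$ are the interior nodes. Hence $V(w)=\sigma^{-2}h(\mathsf Kw)$, where
\[
h(z)=\tfrac12\sum_j(u_j-y_j)^2,\qquad u_j:=\psi^{-1}(z_j+\tfrac43t_j).
\]
The matrix $\hat G=\mathsf KG\mathsf K^\top$ has entries $\iint g_i(x)\mathsf k(x,x')g_j(x')\,\md x\,\md x'$, so it does not depend on the mesh. The same is true of $\hat\Sigma=\mathsf K\Sigma\mathsf K^\top$. Both are positive definite, because the $g_j$ are linearly independent.

\emph{Part (i).} Assumption (A1) was checked in section~\ref{sec:conv}. We have $\partial/\partial z_j=(1+u_j^2)^{-1}\partial/\partial u_j$, so
\begin{equation}\label{eq:h}
\partial_jh=\frac{u_j-y_j}{1+u_j^2},\qquad\partial_j^2h=\frac{1+2u_jy_j-u_j^2}{(1+u_j^2)^3}.
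\end{equation}
These and $\partial_j^3h$ are rational functions of $u_j$ of negative degree with no real poles, so they are bounded. Mixed derivatives vanish. By the Cauchy--Schwarz inequality for the mass matrix,
\[
|(\mathsf Kw)_j|\le\|g_j\|_{L^2}\Big(\int_0^1\mathsf k(x,x)\,\md x\Big)^{1/2}|w|_M .
\]
This gives (A2) with a mesh-independent $B$.

\emph{Part (ii).} For $\beta\in\R^{n_y}$, define the mesh-independent function
\[
\hat J(\beta)=\tfrac12|\beta|^2_{\hat\Sigma^{-1}}-\log\int\exp\Big(-\tfrac12|z-\beta|^2_{\hat G^{-1}}-\sigma^{-2}h(z)\Big)\md z .
\]
Decompose $b=\Sigma\mathsf K^\top\hat\Sigma^{-1}\beta+b_\perp$, where $\beta=\mathsf Kb$ and $\mathsf Kb_\perp=0$. The two parts are orthogonal for $\Sigma^{-1}$. Up to a constant, $J(b)=\hat J(\beta)+\frac12|b_\perp|^2_{\Sigma^{-1}}$, and
\[
|\nabla J(b)|^2_\Sigma=|\nabla\hat J(\beta)|^2_{\hat\Sigma}+|b_\perp|^2_{\Sigma^{-1}} .
\]
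A critical point $b^\star$ therefore has $b^\star_\perp=0$, and
\[
|b-b^\star|^2_{\Sigma^{-1}}=|\beta-\beta^\star|^2_{\hat\Sigma^{-1}}+|b_\perp|^2_{\Sigma^{-1}} .
\]
So for $\alpha\le1$, (A3) is equivalent to $|\nabla\hat J(\beta)|_{\hat\Sigma}\ge\alpha|\beta-\beta^\star|_{\hat\Sigma^{-1}}$ for all $\beta$. This condition does not involve the mesh.

\emph{Part (iii).} By Theorem~\ref{thm:converse} and the decomposition above, (A3) holds if $\hat J$ has a single critical point with positive definite Hessian. Let $\omega_\beta$ be the law whose density is proportional to the integrand defining $\hat J$. Let $\bar z$ be its mean and $C_\beta$ its covariance. Then
\[
\nabla\hat J=\hat\Sigma^{-1}\beta+\hat G^{-1}(\beta-\bar z),\qquad\nabla^2\hat J=\hat\Sigma^{-1}+\hat G^{-1}-\hat G^{-1}C_\beta\hat G^{-1}.
\]
At a critical point,
\[
\hat G^{-1}(\bar z-\beta)=\hat\Sigma^{-1}\beta=(\hat G+\hat\Sigma)^{-1}\bar z .
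\]
Let $z^y$ be the unique zero of $h$. By \eqref{eq:h}, $\langle z-z^y,\nabla h(z)\rangle\ge0$ for all $z$. Integration by parts under $\omega_\beta$ therefore gives, at any critical point,
\[
n_y=\E\big\langle z-z^y,\ \hat G^{-1}(z-\beta)+\sigma^{-2}\nabla h(z)\big\rangle\ge\big\langle\bar z-z^y,(\hat G+\hat\Sigma)^{-1}\bar z\big\rangle+\tr(\hat G^{-1}C_\beta).
\]
The trace is nonnegative, so $\bar z$ is bounded independently of $\sigma$. Hence all critical points of $\hat J$ lie in a closed ball $\mathcal B$ that does not depend on $\sigma$.

Fix $\delta>0$. The function $h$ is continuous and coercive, so $2a:=\inf_{|z-z^y|\ge\delta}h(z)$ is positive. Also $h<a$ on a neighbourhood of $z^y$. Comparing the two regions gives
\[
\E_{\omega_\beta}|z-z^y|^2\le\delta^2+C_\delta\,e^{-a/\sigma^2}\qquad\text{for all }\beta\in\mathcal B .
\]
Thus $C_\beta\to0$ uniformly on $\mathcal B$ as $\sigma\to0$. For small $\sigma$, we then have $\nabla^2\hat J\succeq\hat\Sigma^{-1}$ on $\mathcal B$. The coercive function $\hat J$ consequently has exactly one critical point, and its Hessian there is positive definite.

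Finally, \eqref{eq:h} shows that $\partial_1^2h(z)<0$ at some $z$. Choose $w$ with $\mathsf Kw=z$, and let $\mathbf e_1$ be the first coordinate vector of $\R^{n_y}$. The second derivative of $\Psi(\cdot,b)$ at $w$ in the direction $G\mathsf K^\top\hat G^{-1}\mathbf e_1$ equals $(\hat G^{-1})_{11}+\sigma^{-2}\partial_1^2h(z)$. This is negative for small $\sigma$, so $\Psi$ is not convex.

The final bound in the theorem follows from (i)--(iii) and Theorem~\ref{thm:main}(ii). \qed

\end{document}
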